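# Hinge Losses and Optimal Excess Risk Bounds for Semi-supervised Learning with Unknown Class Proportions

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider semi-supervised classification where the unlabeled data share the class distributions of the labeled data but have unknown class proportions. Zhang & Tan (2019) obtained a Fisher consistent logistic objective for this problem. We ask whether the hinge loss also has a counterpart, and show that a Fisher consistent objective of hinge type exists if and only if there are two classes. We then determine which excess risk bounds can be achieved by any objective that is additive over observations. With three or more classes, the square-root bound of the logistic objective is optimal. With two classes and a proportion ranging around $1/2$, a convex calibration function $\psi$ is attainable if and only if $\int_0^1\psi(\varepsilon)^2\varepsilon^{-4}\,d\varepsilon<\infty$, so that the critical exponent is $2/3$. Finally, we give an explicit objective with a linear bound when the proportion stays away from $1/2$.

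## 1 Introduction

In supervised classification, the logistic loss and the hinge loss are Fisher consistent in different senses. The first recovers the class probabilities, and the second recovers only the Bayes classifier (Lin 2002). In return, the hinge loss has a better excess risk bound. An excess loss $\Delta$ guarantees an excess classification error of order $\Delta$ for the hinge loss, but only $\Delta^{1/2}$ for the logistic loss (Zhang 2004; Bartlett et al. 2006).

Zhang & Tan (2019) observed that common semi-supervised objectives, including that of transductive support vector machines (SVMs) (Joachims 1999), are not Fisher consistent. From exponential tilt mixture models, they derived semi-supervised logistic regression (SLR), which is Fisher consistent even though the class proportions in the unlabeled data are unknown. This suggests a question that seems not to have been studied. *Is there a Fisher consistent counterpart of the transductive SVM, and can any objective recover the linear bound of the hinge loss?*

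We answer both parts. Table 1 summarizes Propositions 1 and 4, which are the main results. The limits on the exponent require no convexity or smoothness, and allow any number of auxiliary parameters and predictors. Proofs and a small example are given in the Supplement.

**Table 1.** What can be achieved by minimizing an additive objective.

| Class proportions | Fisher consistent hinge type? | Best $\alpha$ in: excess error $\le C\Delta^\alpha$ |
|---|---|---|
| Known (existing theory) | yes | $1$ |
| Unknown, two classes, bounded away from $1/2$ | yes | $1$ |
| Unknown, two classes, ranging around $1/2$ | yes | every $\alpha<2/3$, but not $2/3$ |
| Unknown, three or more classes | no | $1/2$, attained by SLR |

## 2 Background: mixture model and semi-supervised logistic regression

Let $x\in\mathbb R^p$ be a feature vector and $y\in\{0,\dots,K-1\}$ a label. Labeled data in class $k$ are drawn from $G_k$. Unlabeled data are drawn from $G_u=\sum_k\rho_kG_k$, where the probability vector $\rho$ is unknown. We call $P=(G_0,\dots,G_{K-1},G_u)$ a population, and write $E_j$ for expectation under $G_j$, $j\in\{0,\dots,K-1,u\}$. A classifier $\hat y$ is judged by its excess error on the unlabeled population,
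$$
\mathcal E(\hat y;P)=\sum_k\rho_kG_k(\hat y\ne k)-\min_{\tilde y}\sum_k\rho_kG_k(\tilde y\neq k).
$$

Some separation between the classes is needed to identify $\rho$. Fix $\delta\in(0,1)$. For a set $\Pi$ of probability vectors, let $\mathcal P(\Pi)$ consist of the populations with $\rho\in\Pi$ and
$$
\Big\|\sum_kc_kG_k\Big\|\ge\delta\sum_k|c_k|\quad\text{whenever }\sum_kc_k=0,\tag{1}
$$
where $\|\cdot\|$ is the total variation ($L_1$) norm. Interior points of $\Pi$ are understood relative to the hyperplane $\sum_k\rho_k=1$. For $K=2$, we write $\rho$ for $\rho_1$ and regard $\Pi$ as a subset of $[0,1]$.

An exponential tilt mixture (ETM) model further assumes that the log density ratios between classes are linear in $x$ (Qin 1999). SLR fits this model by predicting which sample an observation belongs to. In its nonparametric form, the parameters are a probability vector $\hat\rho$ and a function $p(x)$ with values in the probability simplex. Given sampling fractions $\eta_j>0$, define probabilities $\pi_j(x)$ and an objective by
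$$
\pi_k\propto\eta_kp_k,\qquad \pi_u\propto\eta_u\sum_k\hat\rho_kp_k,\qquad L_{\rm SLR}=-\sum_j\eta_jE_j\log\pi_j(x).\tag{2}
$$
The classifier is $\operatorname{argmax}_k\hat\rho_kp_k(x)$. For $K=2$ and $p_1/p_0=e^h$, this is the objective that Zhang & Tan (2019, Proposition 2) showed to be Fisher consistent.

## 3 Theory and methods

### 3.1 Semi-supervised objectives

An *objective* consists of an arbitrary parameter set, a classifier $\hat y_\theta$ for each parameter $\theta$, and
$$
L(\theta;P)=\sum_jE_j\,\ell_j(\theta,x).\tag{3}
$$
Thus it is the population version of a sum of losses over the labeled and unlabeled observations. The losses are measurable in $x$, with integrable negative parts. Denote
$$
V(P)=\inf_\theta L(\theta;P),\qquad \Delta(\theta;P)=L(\theta;P)-V(P).
$$
As a normalization, we require $|V|\le B$ on $\mathcal P(\Pi)$ for some $0<B<\infty$. This is automatic if the losses are nonnegative and are bounded for one value of $\theta$. The objective is *Fisher consistent* if, for each $P\in\mathcal P(\Pi)$, a minimizer exists and every minimizer gives a Bayes classifier.

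An objective is *pointwise* if $\theta=(s,f)$, with
$$
\ell_j(\theta,x)=\ell_j(s,f(x)),\qquad \hat y_\theta(x)=\hat y(s,f(x)).
$$
Here $s$ is a global parameter of any dimension, and $f$ ranges over all measurable functions into a space $\mathcal A$. SLR is pointwise, with $s=\hat\rho$.

A pointwise objective with real-valued losses is of *hinge type* if, for each $s$, some finite set $\mathcal A_s\subset\mathcal A$ contains a minimizer of $a\mapsto\sum_jc_j\ell_j(s,a)$ for every nonnegative vector $(c_j)$. This holds when the losses are bounded below and piecewise linear in $a$ with finitely many pieces, because the minimum over the image of each piece is attained at a vertex. Hinge losses, ramp losses and the loss $(1-|f|)_+$ of transductive SVMs are all covered. The dependence on $s$ is unrestricted.

For $K=2$, the following notation is useful:
$$
\mu=\frac{G_0+G_1}2,\qquad z=\frac{d(G_1-G_0)}{2\,d\mu}\in[-1,1],\qquad b=2\rho-1.
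$$
The $\mu$-densities of $G_0,G_1,G_u$ are $1-z$, $1+z$ and $1+bz$. Condition (1) says that $\int|z|\,d\mu\ge\delta$. The Bayes classifier is $\operatorname{sign}(z+b)$, where a positive sign means label 1 and a nonpositive sign means label 0. For bounded $\varphi$,
$$
\int\varphi\,d\mu=\frac{E_0\varphi+E_1\varphi}2,\qquad
\int\varphi z\,d\mu=\frac{E_1\varphi-E_0\varphi}2,\qquad
b\int\varphi z\,d\mu=E_u\varphi-\frac{E_0\varphi+E_1\varphi}2.\tag{4}
$$
Hence any combination of these three kinds of integrals has the form (3), although $z$ and $b$ are unknown.

### 3.2 Fisher consistency of hinge-type objectives

For $K=2$, take scalars $s,v\in[-1,1]$ with $sv\ge0$, and functions $0\le f\le1$ and $|g|\le1$. With $\Lambda=50/\delta^2$, define
$$
L_{\rm H}=-sv\int f\,(bz-2sz-s^2)\,d\mu-\Big\{\Lambda(4+2sb-s^2)-\frac{s^2v^2}2-2sv^2(s-b)\Big\}\int gz\,d\mu.\tag{5}
$$
The classifier is $\operatorname{sign}\{s(1-2f)\}$ if $sv>0$, $\operatorname{sign}(s)$ if $s\ne0=v$, and $\operatorname{sign}(g)$ if $s=0$. By (4), this is an objective. Its losses are bounded and affine in $(f,g)$, so it is of hinge type.

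**Proposition 1.** (i) For $K=2$, objective (5) is Fisher consistent on $\mathcal P([0,1])$.

(ii) If $K\ge3$ and $\Pi$ has an interior point, then no hinge-type objective is Fisher consistent on $\mathcal P(\Pi)$.

At a minimizer of (5), $s$ equals $b$. If $sv>0$, then $f$ indicates the region assigned to the minority class. The auxiliary parameter $v$ cancels the bias that the classification term would otherwise cause in $s$. Part (ii) says that no such correction is possible with three classes, however small the uncertainty about $\rho$.

### 3.3 Excess risk bounds

A *calibration function* is a convex $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$. We call $\psi$ *attainable* on $\mathcal P(\Pi)$ if some objective satisfies
$$
\psi\{\mathcal E(\hat y_\theta;P)\}\le\Delta(\theta;P)\quad\text{for all }\theta\text{ and all }P\in\mathcal P(\Pi).\tag{6}
$$
Because objectives can be rescaled, only the order of $\psi$ near zero matters. We first record the bound for SLR, as a benchmark.

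**Proposition 2.** For every $K$, SLR satisfies $\Delta\ge(\delta\min_j\eta_j)^2\mathcal E^2/8$. If $\Pi$ has an interior point, then SLR satisfies (6) only if $\psi(\varepsilon)=O(\varepsilon^2)$.

With two classes, this can be improved. For functions $|f|\le w\le1$, with $0/0=0$, consider
$$
L_0(f,w)=\frac12E_0\frac{(f+w)^2}{w}+\frac12E_1\frac{(f-w)^2}{w}+E_u(1-w).\tag{7}
$$
This objective is jointly convex and has no parameter for $\rho$. It is a least squares fit of the $\pm1$ labels by $f/w$, with weight $w$, in which the unlabeled data are charged for lowering the weight. When the majority class is unknown, we add a scalar $s\in[-1,1]$ and a function $|g|\le1$:
$$
L_1(s,f,w,g)=L_0(f,w)-(3+2sb-s^2)\int gz\,d\mu.\tag{8}
$$

**Proposition 3.** Let $K=2$.

(i) If $b\ge b_0>0$, then $L_0$ with classifier $\operatorname{sign}(b_0+2f)$ satisfies $\Delta\ge b_0^2\,\mathcal E/32$. Condition (1) is not needed.

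(ii) On $\mathcal P([0,1])$, $L_1$ with classifier $\operatorname{sign}(s+2f)$ satisfies
$$
\Delta\ge\frac\delta{25}\max\big(|b|\,\mathcal E,\ \mathcal E^2\big).
$$

(iii) The factor $|b|$ has the best possible order. Suppose that an objective has $|V|\le B$ on $\mathcal P([0,1])$ and satisfies $\Delta\ge c\,\mathcal E$ whenever $b\ge b_0$, where $0<b_0\le1/4$. Then $c\le C_\delta Bb_0$, with $C_\delta$ depending only on $\delta$.

The optimal $w$ in (7) is one where the unlabeled density exceeds the harmonic mean of the two class densities, and zero where it falls below. The latter set is exactly where the Bayes classifier differs from the classifier for equal proportions. In this way the unlabeled data locate the decision boundary without an estimate of $\rho$.

### 3.4 The attainable bounds

At $\rho=1/2$, Proposition 3(ii) gives only a quadratic bound. The best uniform bound lies strictly between linear and quadratic.

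**Proposition 4.** Let $\psi$ be a calibration function.

(i) If $K=2$ and $\Pi$ is bounded away from $1/2$, then $\psi$ is attainable.

(ii) If $K=2$ and $1/2$ is an interior point of $\Pi$, then $\psi$ is attainable if and only if
$$
\int_0^1\frac{\psi(\varepsilon)^2}{\varepsilon^4}\,d\varepsilon<\infty.\tag{9}
$$

(iii) If $K\ge3$ and $\Pi$ has an interior point, then $\psi$ is attainable if and only if $\psi(\varepsilon)=O(\varepsilon^2)$ as $\varepsilon\to0$.

In case (ii), the order $\varepsilon^{3/2}/\log^\gamma(1/\varepsilon)$ is attainable exactly when $\gamma>1/2$. In case (iii), SLR has the optimal order among all objectives.

The reason for the three cases is as follows. Suppose that classes 0 and 1 are tied on a set where the other classes are absent. Their densities there are proportional to $(\rho_1,\rho_0)$. To first order, a change in $\rho$ alters the unlabeled density on this set in proportion to the change in $\rho_0\rho_1$. If this product is stationary, then the decision boundary moves without leaving a local trace in the data. For two classes, this happens only at $\rho=1/2$. For three or more, it happens along a curve through every interior point.

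The negative results are not caused by misspecification of the ETM model. All populations in their proofs have mutually absolutely continuous class distributions. Appending the $K-1$ log density ratios to $x$ makes the ETM model correct, and does not change the achievable losses and errors of a pointwise objective. For pointwise objectives, the negative results therefore hold even if only ETM populations on $\mathbb R^{p+K-1}$ are considered.

Finally, Zhang & Tan (2019, Proposition 1) converted the saddle-point problem for the ETM likelihood into a direct optimization. Proposition 4 shows that such a conversion can have an unavoidable cost. Consider
$$
\min_{\hat\rho,\hat y}\ \sup_{|\varphi|\le1}\ \Big[\sum_k\hat\rho_kG_k(\hat y\ne k)+\delta^{-1}\Big\{E_u\varphi-\sum_k\hat\rho_kE_k\varphi\Big\}\Big].
$$
By (1), the supremum of the second term is at least $\|\hat\rho-\rho\|_1$. The whole supremum is thus at least the error of $\hat y$, with equality at $\hat\rho=\rho$. This saddle-point problem has a linear excess risk bound for every $K$. In cases (ii) and (iii), no objective of the form (3) has one.

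## 4 Related work

**Exponential tilt mixtures and label shift.** The closest work is Zhang & Tan (2019), whose Kullback–Leibler representation we use in Proposition 2. Tian et al. (2023) extended the efficiency theory for ETM models. Most other methods first estimate $\rho$ and then adjust a classifier (Saerens et al. 2002; Lipton et al. 2018; Garg et al. 2020). Fan et al. (2024) coupled these steps by bi-level optimization, and Maity et al. (2022) derived minimax rates. Our lower bounds concern objectives of the form (3), and do not limit the rates of multi-step procedures.

**Excess risk bounds.** In supervised learning, Fisher consistent hinge losses exist for every $K$ (Lee et al. 2004). More generally, every discrete loss has a consistent polyhedral surrogate, and every such surrogate has a linear bound (Finocchiaro et al. 2024; Frongillo & Waggoner 2021). Class weights extend these results to known $\rho$. Propositions 1 and 4 show that both statements fail for unknown $\rho$. Square-root lower bounds were previously proved for particular classes of smooth or proper losses (Frongillo & Waggoner 2021; Mao et al. 2024; Bao & Takatsu 2024). The bounds here cannot be avoided by changing the loss.

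**Risk rewriting.** With known proportions, unlabeled data can enter unbiased estimators of the classification risk (Sakai et al. 2017). Lu et al. (2019) showed that such rewriting is impossible from a single unlabeled sample alone. We do not require the objective to be an unbiased estimate of any prescribed risk.

**Elicitation and abstention.** We use the classical concavity of the minimum expected loss and the tangent construction of scoring rules (Savage 1971). Adding an auxiliary parameter to make a quantity elicitable is an established idea (e.g., Fissler & Ziegel 2016). The three-valued predictors in the proof of Proposition 4 are classifiers with a reject option (Chow 1970).

## 5 Conclusion

With unknown class proportions, the hinge loss has a Fisher consistent counterpart only for two classes. Its linear bound survives when the two classes are unbalanced, and is replaced by the integral condition (9) around balance. For more classes, the bound of semi-supervised logistic regression cannot be improved in order.

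We have not treated the case where $1/2$ is a boundary point of $\Pi$. The objective attaining (9) uses countably many predictors and is meant to establish sharpness. The convex objective (7) is simple enough for practical use, but we have not evaluated it numerically.

---

# Supplementary Material

## I Illustration

Let $\mu$ be uniform on three points and $\rho=0.7$, so that $b=0.4$. The table lists the $\mu$-densities and the minimizer $(f,w)$ of (7).

| $z$ | Class 0 | Class 1 | Harmonic mean | Unlabeled | $w$ | $f$ | Bayes label |
|---|---|---|---|---|---|---|---|
| $-0.6$ | 1.6 | 0.4 | 0.64 | 0.76 | 1 | $-0.6$ | 0 |
| $-0.2$ | 1.2 | 0.8 | 0.96 | 0.92 | 0 | 0 | 1 |
| $0.8$ | 0.2 | 1.8 | 0.36 | 1.32 | 1 | 0.8 | 1 |

The hinge loss on balanced labeled data gives $\operatorname{sign}(z)$, which is wrong at the second point. Objective (7) sets the weight there to zero, and $\operatorname{sign}(b_0+2f)$ is the Bayes classifier for every $b_0\in(0,0.4]$.

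## II Technical details

### II.1 Proof of Proposition 1

**(i)** The expression in braces in (5) is positive. Hence the optimal $g$ is $\operatorname{sign}(z)$, uniquely almost everywhere on $\{z\neq0\}$. Fix this $g$, and denote
$$
D=\int|z|\,d\mu\ge\delta,\qquad T=-D^{-1}\int f(z+b)\,d\mu,\qquad e=s-b,\qquad \xi=sv,\qquad \zeta=(bT)_+.
$$
Then $|T|\le2/\delta$ and $\xi\ge0$. The identity $bz-2sz-s^2=-(b+2e)(z+b)-e^2$ gives
$$
-L_{\rm H}/D-\Lambda(4+b^2)\le\xi bT-\xi^2/2+2e\xi(T-v)-\Lambda e^2,\tag{S1}
$$
with equality if $e=0$.

If $bT\ge0$, then $\xi(T-v)=v(\zeta-\xi+eT)$. If $bT<0$, then $\xi=|\xi-\zeta|$. In both cases, $|\xi(T-v)|\le(3/\delta)(|\xi-\zeta|+|e|)$, and so
$$
2e\xi(T-v)\le(\xi-\zeta)^2/4+42e^2/\delta^2.
$$
Moreover, $\xi bT-\xi^2/2\le\zeta^2/2-(\xi-\zeta)^2/2$. The right side of (S1) is therefore at most
$$
\zeta^2/2-(\xi-\zeta)^2/4-e^2 .
$$

Now $\zeta\le\zeta^*=D^{-1}\int\{-b(z+b)\}_+\,d\mu$. The left side of (S1) equals $\zeta^{*2}/2$ at $s=b$, $f=1\{b(z+b)<0\}$ and $v=T$. This choice is feasible, because $|z+b|\le|z|$ where $f=1$, and $sv=\zeta^*\ge0$. Thus a minimizer exists, and every minimizer has $s=b$ and $\xi=\zeta=\zeta^*$.

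If $\zeta^*>0$, then almost everywhere $f=1$ on $\{b(z+b)<0\}$ and $f=0$ on $\{b(z+b)>0\}$. If $\zeta^*=0$ and $b\ne0$, then $v=0$ and the constant $\operatorname{sign}(b)$ is a Bayes classifier. If $b=0$, then $\operatorname{sign}(g)$ is one. In each case the stated classifier is Bayes.

**(ii)** We first construct a family of populations. It is defined for all $K\ge2$, and is used in every lower bound below.

*A curve of ties.* Let $\kappa=(1-\delta)/6$. For $t$ in a compact interval $J\subset(-1,1)$, put
$$
q_0(t)=\kappa(1+t),\quad q_1(t)=\kappa(1-t),\quad \rho_0(t)=\lambda(t)(1-t),\quad \rho_1(t)=\lambda(t)(1+t).
$$
For $K=2$, let $\lambda=1/2$, and let $J$ be any such interval on which $\rho(t)$ is interior to $\Pi$.

For $K\ge3$, take an interior point $\rho^\circ$ of $\Pi$, and write $(\rho_0^\circ,\rho_1^\circ)=\lambda_\circ(1-t_\circ,1+t_\circ)$. Choose $\gamma$ with $0<1-\gamma<\lambda_\circ(1-t_\circ^2)$, so that $\gamma>t_\circ^2$. For $k\ge2$, put
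$$
\lambda(t)=\lambda_\circ\Big(\frac{\gamma-t_\circ^2}{\gamma-t^2}\Big)^{1/2},\qquad q_k(t)=\kappa(1-\gamma),\qquad \rho_k(t)=\rho_k^\circ\,\frac{1-2\lambda(t)}{1-2\lambda_\circ}.
$$
Let $J$ be a small interval around $t_\circ$. In either case, $\rho(t)$ is interior to $\Pi$ for $t\in J$, and
$$
\rho_0(t)q_0(t)=\rho_1(t)q_1(t)=\kappa\lambda(t)(1-t^2)>\rho_k(t)q_k(t),\qquad k\ge2.\tag{S2}
$$
For $K\ge3$, we have $\sum_k\rho_k'(t)q_k(t)=2\kappa\{\lambda'(t)(\gamma-t^2)-t\lambda(t)\}=0$. Together with the direct calculation for $K=2$, this gives
$$
\chi(t):=\Big|\sum_k\rho_k'(t)q_k(t)\Big|=\begin{cases}\kappa|t|,&K=2,\\0,&K\ge3.\end{cases}\tag{S3}
$$

*The populations.* Let $S$ be the simplex of probability vectors $(x_0,\dots,x_{K-1})$ with all $x_k\ge c_0$, for a small $c_0>0$. Since uncountable standard Borel spaces are isomorphic, we may identify the feature space with the disjoint union of $[0,1]$ and $S$.

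Let $H$ be a permutation-symmetric probability measure on $S$ with full support, and define probability measures $dH_k=Kx_k\,dH$. Take $c_0$ small and put nearly all the mass of $H$ on the vertices of $S$. Then:

- Each $H_k$ is within $\kappa$ in norm of the point mass at the $k$th vertex, and $H_k\le H_1/c_0$.
- For each $t\in J$, the vectors $(\{1-q_k(t)\}x_k)_k$, $x\in S$, cover all directions near $q(t)$.

For an interval $A\subset[0,1]$ of positive length, let $U_A$ be the uniform distribution on $A$. Define $P^{t,A}$ by the proportions $\rho(t)$ and the class distributions
$$
G_k^{t,A}=q_k(t)U_A+\{1-q_k(t)\}H_k .
$$
Let $A'$ and $A''$ be the two halves of $A$. For $\tau>0$ with $t\pm\tau\in J$, define $P^\pm$ by the same proportions $\rho(t)$ and
$$
G_k^\pm=\big(G_k^{t\pm\tau,A'}+G_k^{t\mp\tau,A''}\big)/2 .
$$
These two populations break the tie on $A$ in opposite ways. Since $q$ is affine in $t$,
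$$
P^{t,A}=(P^++P^-)/2.\tag{S4}
$$
All these class distributions are within $5\kappa$ of the corresponding point masses. Any distributions within $6\kappa=1-\delta$ of them satisfy (1), so all these populations lie in $\mathcal P(\Pi)$.

Define the gain from breaking the tie by
$$
\Gamma(t,\tau)=\inf_A\Big[V(P^{t,A})-\tfrac12\{V(P^+)+V(P^-)\}\Big].
$$
The following lemma is proved in Section II.2.

**Lemma S1.** For any objective with $|V|\le B$ on $\mathcal P(\Pi)$, there is a convex function $F$ on the interior of $J$ such that, whenever $t\pm\tau$ lie in this interior,
$$
\Gamma(t,\tau)\le\tfrac12\{F(t+\tau)+F(t-\tau)\}-F(t)+CB\tau\chi(t).\tag{S5}
$$
The constant $C$ depends only on the construction above.

Now let $K\ge3$, and suppose that a hinge-type objective is Fisher consistent. Fix $t$ in the interior of $J$. Let $s$ be the global parameter of a minimizer under $P^{t,[0,1]}$. For a nonnegative vector $p$, define
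$$
\phi(p)=\min_{a\in\mathcal A_s}\sum_kp_k\{\ell_k(s,a)+\rho_k(t)\ell_u(s,a)\}.
$$
For a population with proportions $\rho(t)$, the minimum of $L(s,f)$ over $f$ is the integral of $\phi$ evaluated at the vector of class densities. The same description holds for any other global parameter. Hence $V(P^{t,A})$ does not depend on $A$, and $s$ is optimal for every $A$. Using this $s$ under $P^\pm$ gives
$$
\Gamma(t,\tau)\ge\phi\{q(t)\}-\tfrac12\big[\phi\{q(t+\tau)\}+\phi\{q(t-\tau)\}\big].\tag{S6}
$$

We claim that the concave, piecewise linear function $r\mapsto\phi\{q(r)\}$ has a kink at $r=t$. For $a\in\mathcal A_s$, let $\mathcal C_a$ be the closed convex cone of vectors $p\geq 0$ at which $a$ is optimal. The cones with nonempty interior cover the nonnegative orthant, because their union is closed and dense. One of them, $\mathcal C_a$, contains $q(r)$ for a sequence $r\downarrow t$. If there were no kink, then $\mathcal C_a$ would contain $q(r)$ for all $r$ near $t$, on both sides.

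By (S2), the unique Bayes label at $q(r)$ under $\rho(t)$ is 0 for $r$ slightly above $t$, and 1 for $r$ slightly below. Since $\mathcal C_a$ is the closure of its interior, it would contain two open cones near $q(t)$ with different Bayes labels. By the choice of $H$, the vector of class densities falls in each with positive probability. Set $f=a$ wherever this vector is in $\mathcal C_a$, and choose $f$ optimally in $\mathcal A_s$ elsewhere. This is a minimizer that assigns the same label on both cones, contrary to Fisher consistency. The claim follows.

By (S6), $\liminf_{\tau\downarrow0}\Gamma(t,\tau)/\tau>0$. Since $\chi=0$, Lemma S1 shows that $F$ is not differentiable at $t$. But $t$ was arbitrary, and a convex function is differentiable outside a countable set. This is a contradiction. ∎

### II.2 Proof of Lemma S1

The function $V$ is an infimum of linear functions of $P$, but the set $\mathcal P(\Pi)$ is not convex. We first show that $V$ is approximately concave.

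Choose $\sigma\in(0,\kappa]$ such that adding $\pm(-\sigma,\sigma,0,\dots,0)$ to $\rho(t)$ keeps it in $\Pi$ for all $t\in J$. Let $P,P^1,P^2$ be populations from Section II.1, where $P$ has proportions $\rho(t)$ and its class distributions $G_k$ are the averages of those of $P^1$ and $P^2$. The signed measure $R=G_u-(G_u^1+G_u^2)/2$ has total mass zero. We claim that if $|R|\le\eta G_1$ for some $\eta>0$, then
$$
V(P)\ge\tfrac12\{V(P^1)+V(P^2)\}-2B\eta/\sigma^2.\tag{S7}
$$

To see this, obtain $Q^\pm$ from $P$ by replacing $G_1$ with $G_1\pm\sigma R/\eta$, and $(\rho_0,\rho_1)$ with $(\rho_0\mp\sigma,\rho_1\pm\sigma)$. The new class distribution is a probability measure within $\sigma\le\kappa$ of $G_1$. Hence $Q^\pm\in\mathcal P(\Pi)$. The average of $Q^+$ and $Q^-$ has class distributions $G_k$ and unlabeled distribution $G_u+\sigma^2R/\eta$. With $\beta=\eta/(\eta+\sigma^2)$, it follows that
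$$
P=(1-\beta)\frac{P^1+P^2}2+\beta\,\frac{Q^++Q^-}2
$$
in all $K+1$ components. Linearity of $L$ and the bound $|V|\le B$ now give (S7).

Let $N(t)=\inf_AV(P^{t,A})$. We apply (S7) twice. In both applications $R$ is a linear combination of uniform distributions and the $H_k$. Each of these is at most a constant multiple of $G_1$, uniformly in $t,\tau,A$.

First take $P=P^{t,A}$, $P^1=P^{t+\tau,A}$ and $P^2=P^{t-\tau,A}$. The coefficients of $R$ are second differences of smooth functions of $t$, and so are $O(\tau^2)$. Taking the infimum over $A$ gives
$$
N(t)\ge\tfrac12\{N(t+\tau)+N(t-\tau)\}-CB\tau^2.\tag{S8}
$$

Second, take $P=P^\pm$, $P^1=P^{t\pm\tau,A'}$ and $P^2=P^{t\mp\tau,A''}$. The coefficients of the $H_k$ are as before. Those of $U_{A'}$ and $U_{A''}$ are
$$
\tfrac12\sum_k\{\rho_k(t)-\rho_k(r)\}q_k(r),\qquad r=t+\tau\ \text{ or }\ t-\tau,
$$
which are $O\{\tau\chi(t)+\tau^2\}$ by Taylor expansion. After enlarging $C$,
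$$
V(P^\pm)\ge\tfrac12\{N(t+\tau)+N(t-\tau)\}-CB\{\tau\chi(t)+\tau^2\}.
$$
By the definition of $\Gamma$, this implies
$$
N(t)\ge\Gamma(t,\tau)+\tfrac12\{N(t+\tau)+N(t-\tau)\}-CB\{\tau\chi(t)+\tau^2\}.\tag{S9}
$$

Put $F(t)=CBt^2-N(t)$. By (S8), $F$ is midpoint convex. It is bounded, and hence convex on the interior of $J$. Inequality (S9) is then (S5). ∎

### II.3 Proof of Proposition 2

Let $M=\sum_j\eta_jG_j$ and $\hat G_j=\pi_jM/\eta_j$. By (2), $\hat G_u=\sum_k\hat\rho_k\hat G_k$. The true parameters give $\hat G_j=G_j$ for all $j$. Hence $\Delta$ is the Kullback–Leibler divergence between the joint distributions $(\eta_jG_j)_j$ and $(\eta_j\hat G_j)_j$ of the sample index and $x$. Pinsker's inequality gives
$$
e:=\sum_j\|G_j-\hat G_j\|\le\sqrt{2\Delta}\big/\min_j\eta_j.
$$
By (1),
$$
\delta\|\rho-\hat\rho\|_1\le\Big\|G_u-\sum_k\hat\rho_kG_k\Big\|\le\|G_u-\hat G_u\|+\sum_k\hat\rho_k\|\hat G_k-G_k\|\le e.
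$$
The classifier maximizes the density of $\hat\rho_k\hat G_k$ over $k$. Therefore
$$
\mathcal E\le\sum_k\|\rho_kG_k-\hat\rho_k\hat G_k\|\le\|\rho-\hat\rho\|_1+e\le2e/\delta,
$$
which proves the bound.

For the converse, take proportions $\rho(t)$ and class distributions $G_k^{t+\tau,A}$. Use the true parameters, except that $p\propto q(t-\tau)$ on $A$. For small $\tau$, the classifier gives label 1 on $A$, and $\mathcal E=2\kappa\lambda(t)\tau$. On $A$, the true and fitted $\pi_j$ are bounded away from zero and differ by $O(\tau)$. Hence $\Delta=O(\tau^2)$. ∎

### II.4 Proof of Proposition 3

Let $m=|z+b|$, and let $W$ be the set where $m>0$ and the classifier is not Bayes. Then $\mathcal E=\int_Wm\,d\mu$. Write $f=w\varphi$ with $|\varphi|\le1$. Direct calculation gives
$$
L_0=1+\int w\{(\varphi-z)^2-z(z+b)\}\,d\mu.
$$
A minimizer is $w^*=1\{z(z+b)>0\}$ and $f^*=w^*z$. The excess of $L_0$ is $\int r\,d\mu$, where $r=w(\varphi-z)^2+|w-w^*|\,|z|\,m$. With $e_1=w|\varphi-z|$ and $e_2=|w-w^*|\,|z|$, we have
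$$
|f-f^*|\le e_1+e_2,\qquad r\ge e_1^2+me_2.\tag{S10}
$$

**(i)** The quantity $b_0+2f^*$ is at least $b_0$ if $z>-b$, and at most $-b_0$ if $z<-b$. On $W$, therefore, $|f-f^*|\ge b_0/2$, and $e_1$ or $e_2$ is at least $b_0/4$. Since $m\le2$, (S10) gives $r\ge b_0^2m/32$. Integration over $W$ proves the claim.

**(ii)** We have $3+2sb-s^2=3+b^2-(s-b)^2\ge0$. The second term of (8) is thus minimized at $s=b$ and $g=\operatorname{sign}(z)$, and
$$
\Delta\ge\delta(s-b)^2+\int r\,d\mu.\tag{S11}
$$
Considering the two values of $w^*$ shows that, where $m>0$,
$$
b+2f^*=(m+|z|)\operatorname{sign}(z+b).
$$
On $W$, it follows that $|s-b|+2e_1+2e_2\ge m+|z|\ge\max(m,|b|)$. One of $|s-b|$, $e_1$ and $e_2$ is then at least $\max(m,|b|)/5$. By (S10),
$$
\delta(s-b)^2+r\ge\frac\delta{25}\,m\max(m,|b|)\quad\text{on }W.\tag{S12}
$$
Integrate over $W$, and use (S11) and $\int_Wm^2\,d\mu\ge\mathcal E^2$.

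**(iii)** We use the following lemma, which holds for every $K$ and is proved in Section II.5.

**Lemma S2.** If (6) holds for all populations in $\mathcal P(\Pi)$ with proportions $\rho(t)$, then $\Gamma(t,\tau)\ge\psi\{\kappa\lambda(t)\tau\}$.

Take $J=[-1/2,1/2]$, so that the constant in Lemma S1 depends only on $\delta$. Along the curve, $b=t$. Choose $t\in(b_0,2b_0)$ at which $F$ is differentiable. The two lemmas give $c\kappa\tau/2\le o(\tau)+CB\kappa t\tau$ as $\tau\downarrow0$. Hence $c\le4CBb_0$. ∎

### II.5 Proof of Lemma S2

Fix a classifier and $x\in A$. Relative to $U_A$, the vector of class densities at $x$ is $q(t+\tau)$ under one of $P^\pm$ and $q(t-\tau)$ under the other. The average of the two maximal weighted densities is at least
$$
\tfrac12\{\rho_0(t)q_0(t+\tau)+\rho_1(t)q_1(t-\tau)\}=\kappa\lambda(t)(1-t^2+\tau).
$$
For the label $k$ chosen at $x$, the average weighted density is $\rho_k(t)q_k(t)\le\kappa\lambda(t)(1-t^2)$, by (S2). The excess errors under $P^+$ and $P^-$ therefore average at least $\kappa\lambda(t)\tau$. The function $\psi$ is convex and nondecreasing, so (S4) and (6) give, for every $\theta$,
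$$
L(\theta;P^{t,A})\ge\tfrac12\{V(P^+)+V(P^-)\}+\psi\{\kappa\lambda(t)\tau\}.
$$
Take the infimum over $\theta$, and then use that $A$ is arbitrary. ∎

### II.6 Proof of Proposition 4

Part (i) follows by rescaling $L_1$, since $\psi(\varepsilon)\le\psi(1)\varepsilon$ on $[0,1]$. Sufficiency in (iii) follows by rescaling SLR. For necessity in (iii), choose $t$ at which the convex function $F$ has a second-order expansion, as it does almost everywhere. Lemmas S1 and S2, with $\chi=0$, give $\psi\{\kappa\lambda(t)\tau\}=O(\tau^2)$. It remains to prove (ii).

**Necessity of (9).** Take $J$ with 0 in its interior. Let $\nu$ be the second derivative of $F$, a nonnegative measure that is finite near 0. Then
$$
F(t+\tau)+F(t-\tau)-2F(t)=\int(\tau-|r-t|)_+\,\nu(dr)\le\tau\,\nu(t-\tau,t+\tau).
$$
Put $\omega(\tau)=\psi(\kappa\tau/2)/\tau$, which is nondecreasing. By Lemmas S1 and S2, there is $C_1>0$ such that
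$$
\nu(t-\tau,t+\tau)\ge2\omega(\tau)-C_1|t|.\tag{S13}
$$

Let $t_i=2^{-i}$ for $i\ge i_0$, where $t_{i_0}$ is interior to $J$. Define
$$
\tau_i=\inf\{\tau>0:\omega(\tau)\ge C_1t_i\},\qquad \inf\emptyset=\infty.
$$
Suppose that $\tau_i<\tau<t_i/4$. The interval $(t_i/2,t_i)$ contains at least $t_i/(8\tau)$ disjoint open intervals of length $2\tau$. By (S13), each has measure at least $C_1t_i$. Letting $\tau\downarrow\tau_i$, and including the case $\tau_i\ge t_i/4$, we find that $\tau_i>0$ and
$$
\frac{t_i^2}{\tau_i}\le\frac8{C_1}\,\nu(t_i/2,t_i)+4t_i .
$$
The intervals $(t_i/2,t_i)$ are disjoint, so $\sum_it_i^2/\tau_i<\infty$.

If $\tau<\tau_{i_0}$ and $\omega(\tau)>0$, then $C_1t_i\le\omega(\tau)<2C_1t_i$ for some $i>i_0$, and $\tau\ge\tau_i$ for this $i$. Consequently,
$$
\int_0^{\tau_{i_0}}\frac{\omega(\tau)^2}{\tau^2}\,d\tau\le4C_1^2\sum_it_i^2\int_{\tau_i}^\infty\frac{d\tau}{\tau^2}<\infty.
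$$
A change of variable gives (9).

**Sufficiency of (9).** It is enough to treat calibration functions satisfying (9) and $\psi(\varepsilon)\ge\varepsilon^2$, and to construct an objective with
$$
\Delta\ge(\delta/50)\,\psi(\mathcal E/8).\tag{S14}
$$
The general case follows by applying this to $\psi(8\varepsilon)+\varepsilon^2$ and rescaling.

*The objective.* For $i\ge0$, put $\varepsilon_i=2^{-i}$ and $\omega_i=\psi(\varepsilon_i)/\varepsilon_i$. Then $\omega_i$ is nonincreasing in $i$, and $\omega_i\ge\varepsilon_i$. Also,
$$
\sum_i\omega_i\le\sum_i\frac{\omega_i^2}{\varepsilon_i}\le2\sum_i\int_{\varepsilon_i}^{2\varepsilon_i}\frac{\psi(\varepsilon)^2}{\varepsilon^4}\,d\varepsilon<\infty.\tag{S15}
$$
At scale $i$, introduce a scalar $s_i\in[-3\omega_i,3\omega_i]$, a function $f_i$ with values in $\{-1,0,1\}$, and a function $|g_i|\le1$. Define
$$
L^{(i)}=\omega_i\int\{2\varepsilon_i|f_i|-f_i(z+s_i)\}\,d\mu-\frac{2\omega_i}{\delta\varepsilon_i}\big(6\omega_i+9\omega_i^2+2s_ib-s_i^2\big)\int g_iz\,d\mu.
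$$
By (4), this is an objective with losses bounded by a constant times $\omega_i^2/\varepsilon_i$. By (S15), $L=L_1+\sum_iL^{(i)}$ is an objective with uniformly bounded losses. Its terms have separate parameters, so $\Delta$ is the sum of their excesses.

*The classifier.* At $x$, scan $i=0,1,\dots$, and stop at the first $i$ for which $|s_i|>2\omega_i$ or $f_i(x)\ne0$. If $|s_i|\le2\omega_i$ at this $i$, return $\operatorname{sign}f_i(x)$. Otherwise, or if the scan never stops, return the label given by $L_1$.

*Two bounds at each scale.* Let $\Delta_i$ be the excess of $L^{(i)}$. Let $r_i(x)$ be the excess of $\omega_i\{2\varepsilon_i|f_i|-f_i(z+s_i)\}$ over its minimum in $f_i(x)$, with $s_i$ fixed. Then $\Delta_i\ge\int r_i\,d\mu$.

Next let $b_i$ be the point of $[-3\omega_i,3\omega_i]$ nearest to $b$. The factor in parentheses in $L^{(i)}$ is nonnegative, so replacing $g_i$ with $\operatorname{sign}(z)$ does not increase $L^{(i)}$. Then replace $s_i$ with $b_i$, keeping $f_i$ fixed. Since $(s_i-b)^2-(b_i-b)^2\ge(s_i-b_i)^2$, we obtain
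$$
\Delta_i\ge\frac{2\omega_i}{\varepsilon_i}(s_i-b_i)^2-\omega_i|s_i-b_i|.
$$
In particular,
$$
|s_i-b_i|\ge\varepsilon_i\quad\text{implies}\quad\Delta_i\ge\psi(\varepsilon_i).\tag{S16}
$$

*The cost of an error.* Use $m$, $r$ and $s$ as in Section II.4, and let $W$ refer to the present classifier. Fix $x\in W$, and let $I$ be the smallest $i$ with $4\varepsilon_i\le m(x)$. Since $m\le2$, we have $\varepsilon_I>m(x)/8$. We claim that
$$
\Delta+\delta(s-b)^2+r(x)+\sum_ir_i(x)\ge\frac\delta{25}\,\psi(\varepsilon_I).\tag{S17}
$$
By (S16), we may assume that $|s_i-b_i|<\varepsilon_i$ for all $i\le I$. For such $i$, the inequality $|s_i|\le2\omega_i$ implies $|b_i|<3\omega_i$, hence $b_i=b$ and $|s_i-b|<\varepsilon_i$. There are three cases.

1. The scan stops at some $i\le I$ with $|s_i|>2\omega_i$. Then $|b|\ge|b_i|>\omega_i\ge\omega_I$, and the classifier of $L_1$ is wrong at $x$. By (S12), $\delta(s-b)^2+r(x)\ge(\delta/25)\omega_I\varepsilon_I$.

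2. The scan stops at some $i\le I$ with $|s_i|\le2\omega_i$. Then $f_i(z+b)=-m$ at $x$. Comparison with $f_i(x)=0$ gives $r_i(x)\ge\omega_i(2\varepsilon_i+m-\varepsilon_i)\ge\psi(\varepsilon_i)\ge\psi(\varepsilon_I)$.

3. The scan does not stop by step $I$. Then $f_I(x)=0$ and $|s_I-b|<\varepsilon_I$. Comparison with $f_I(x)=\operatorname{sign}(z+b)$ gives $r_I(x)\ge\omega_I(m-3\varepsilon_I)\ge\psi(\varepsilon_I)$.

This proves (S17). By (S11) and $\Delta_i\ge\int r_i\,d\mu$, the integral of its left side over $W$ is at most $2\Delta$. Jensen's inequality then gives
$$
2\Delta\ge\frac\delta{25}\int\psi(1_Wm/8)\,d\mu\ge\frac\delta{25}\,\psi(\mathcal E/8),
$$
which is (S14). ∎
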